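\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Ran}{\mathrm{R}}
\newcommand{\PrX}{\mathrm{Pr}_X}
\DeclareMathOperator{\clconv}{cl\,conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Maximal monotonicity and Gossez type (D)\\ are separably determined}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The restriction of a maximal monotone operator to a closed subspace
  is usually studied under a constraint qualification.
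  We ask what can be said without one.
  For every maximal monotone operator on a Banach space we find a rich
  family of separable subspaces on which the restriction is maximal
  monotone, and is of type (D) exactly when the operator is.
  Type (D) involves the norm of a dual space which need not be
  separable, and we transfer it by an exact penalty argument.
  Conjugation, the Fitzpatrick function and minimality above the
  duality product also pass to these subspaces.
  The largest element of the Fitzpatrick family, in general, does not.
\end{abstract}

\section{Introduction}

Throughout, $X$ is a real Banach space with dual $X^*$, and
$\pi(x,x^*):=\inner{x}{x^*}$. Operators $T:X\tos X^*$ are identified
with their graphs. A pair $(x,x^*)$ is \emph{monotonically related} to
$T$ if
\[
 \inner{x-u}{x^*-u^*}\geq 0,\qquad \forall (u,u^*)\in T.
\]
Thus $T$ is \emph{monotone} when all its points are monotonically
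related to it, and \emph{maximal monotone} when, in addition, no other
point is. A maximal monotone $T$ is of \emph{type (D)}~\cite{Gos} if
each pair in $X^{**}\times X^*$ which is monotonically related to $T$
is the weak-star$\,\times\,$norm limit of a bounded net in $T$.

For an extended-real valued function $h$ on $X\times X^*$, write
$\D(h):=\{h<\infty\}$ and
\[
 \J h(x,x^*):=h^*(x^*,x)
 =\sup_{(u,u^*)\in X\times X^*}\inner{u}{x^*}+\inner{x}{u^*}-h(u,u^*).
\]
The \emph{Fitzpatrick function} of $T$ is
$\varphi_T:=\J(\pi+\delta_T)$, where $\delta_T$ is $0$ on $T$ and
$\infty$ elsewhere. The pairs monotonically related to $T$ are those at
which $\varphi_T\leq\pi$. For $T$ maximal monotone, let $\F_T$ be the
family of convex, norm lower semicontinuous (l.s.c.) functions which
majorize $\pi$ and agree with it on $T$. Its smallest element is
$\varphi_T$~\cite{Fitz} and its largest is
$\Sf_T:=\clconv(\pi+\delta_T)$~\cite{BS02}.

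Each $h\in\F_T$ satisfies $h\geq\pi$ and $\J h\geq\pi$. Burachik and
Svaiter~\cite{BS03} obtained a converse in reflexive spaces. Marques
Alves and Svaiter traded reflexivity for a condition on the projection
of $\D(h)$ onto $X$:

\begin{theorem}[{\cite[Theorem 3.1]{MAS}}]\label{th:mas}
  Let $h$ be proper and convex, with $h\geq\pi$ and $\J h\geq\pi$. If
  $\bigcup_{\lambda>0}\lambda\,\PrX\D(h)$ is a closed subspace of $X$,
  then $\{\J h=\pi\}$ is maximal monotone.
\end{theorem}

Their proof restricts the problem to a plane. For a closed subspace
$Y\subset X$, define the \emph{restrictions} of $T$ and $h$ to
$Y\times Y^*$ by
\begin{align*}
 T_Y&:=\{(y,x^*|_Y)\;|\;(y,x^*)\in T,\ y\in Y\},\\
 h_Y(y,y^*)&:=\inf\{h(y,x^*)\;|\;x^*|_Y=y^*\}.
\end{align*}
The hypothesis on $\D(h)$ is there to ensure that
\begin{equation}\label{eq:cq}
 \bigcup_{\lambda>0}\lambda\,[\PrX\D(h)-Y]\quad
 \mbox{is a closed subspace of $X$,}
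\end{equation}
which gives $\J(h_Y)=(\J h)_Y$ for proper convex l.s.c.\ $h$.
Qualifications of this kind underlie the usual chain rules, such as the
one of Voisei and Z\u{a}linescu~\cite{VZ} for operators of type (D),
there called strongly representable. Outside that class,
\eqref{eq:cq} does not even make $T_Y$ maximal. Indeed, a sum is the
restriction of a product to the diagonal, and Yang~\cite{Yang} has
disproved Rockafellar's sum conjecture (see also~\cite{Bot}). This
leads to the question we study:
\begin{quotation}
  \noindent
  With no assumption on the domain, are there still enough small
  subspaces to which a maximal monotone operator can be restricted
  without losing its properties?
\end{quotation}

Finite dimensional subspaces are not enough, and \eqref{eq:cq} may fail
for all separable ones. Take $\Gamma$ uncountable and the self-adjoint
operator $(Tx)_{n,\gamma}=n\,x_{n,\gamma}$ on
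$\ell^2(\N\times\Gamma)$. If a finite dimensional $Y$ contains a vector
outside the domain of $T$, then $T_Y$ is single-valued and defined on a
proper subspace of $Y$, so it is not maximal. If $Y$ is separable, it
involves only countably many $\gamma$. For $h\in\F_T$, the set
$\PrX\D(h)$ is dense and lies in $\{\sum n\,x_{n,\gamma}^2<\infty\}$, so
the cone in \eqref{eq:cq} is dense and proper.

Following Borwein and Moors~\cite{BM}, call a family of closed
separable subspaces \emph{rich} if every countable subset of $X$ lies
in a member, and the closure of the union of an increasing sequence of
members is a member. A countable intersection of rich families is
rich~\cite{BM}. Our answer (Theorems~\ref{th:1} and~\ref{th:2}) is that
for every maximal monotone $T$ there is a rich family of subspaces $Y$
such that
\begin{enumerate}
\item $T_Y$ is maximal monotone and $\varphi_{T_Y}=(\varphi_T)_Y$;
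\item $T_Y$ is of type (D) if and only if $T$ is.
\end{enumerate}

Rich families have been used for the separable reduction of Clarke and
Fr\'echet subdifferentials~\cite{BM,FI,CF}. We know of no such
reduction for general maximal monotone operators. Item 1 comes from an
adaptation of known techniques. The main point is that $T_Y$ inherits
type (D). This property asks for norm approximations at every point of
$Y^*$, and $Y^*$ may be non-separable, so it cannot be secured merely
by putting countably many witnesses into $Y$.
Proposition~\ref{pr:ex} shows that other statements about the norm of
$Y^*$ do fail to reduce.

\section{Basic results and notation}

We use the norm $\|(x,x^*)\|^2=\|x\|^2+\|x^*\|^2$ and the function
\[
 r(z):=\tfrac12\|z\|^2+\pi(z)\geq0,
\]
both on $X\times X^*$ and on $Y\times Y^*$. The distance to $Y$ is
$d_Y$, the annihilator of $Y$ in $X^*$ is $Y^\perp$, and the range of
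$T$ is $\Ran(T)$. The next theorem collects results of
Simons~\cite{Sim96} and of Marques Alves and Svaiter
(\cite{MASD}, \cite[Theorem 1.2]{MASnew}, \cite[Theorem 3.4]{MASbr}).

\begin{theorem}\label{th:D}
  For a maximal monotone $T$, the following are equivalent:
  \begin{enumerate}
  \item $T$ is of type (D);
  \item $\inf_{(u,u^*)\in T}\inner{x^*-u^*}{x^{**}-u}\leq0$ for all
    $(x^*,x^{**})\in X^*\times X^{**}$;
  \item $\varphi_T^*(x^*,x^{**})\geq\inner{x^*}{x^{**}}$ for all
    $(x^*,x^{**})\in X^*\times X^{**}$;
  \item $\inf_{z}\,(\varphi_T-\pi)(z)+r(z-z_0)=0$ for all
    $z_0\in X\times X^*$.
  \end{enumerate}
  If they hold and $\varphi_T(z)<\pi(z)+\eps$, then some $\bar z\in T$
  satisfies $\|\bar z-z\|^2<2\eps$.
\end{theorem}

We need a version of item 4 in which the distance to a subspace is
penalized.

\begin{proposition}\label{pr:pen}
  Let $T$ be maximal monotone of type (D), $Y$ a closed subspace,
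  $(x_0,x_0^*)\in X\times X^*$, $K\geq0$ and $\sigma>0$. There exist
  $(p,p^*)\in X\times X^*$ and $\eta\in Y^\perp$, with
  $\|\eta\|\leq K$, such that
  \begin{equation}\label{eq:pen}
   (x_0+p,\;x_0^*+p^*+\eta)\in T,\qquad
   r(p,p^*)+\big[K\,d_Y(p)+\inner{p}{\eta}\big]\leq\sigma .
  \end{equation}
  The term in brackets is nonnegative.
\end{proposition}
\begin{proof}
  After a translation, $(x_0,x_0^*)=(0,0)$. Let
  $f:=\frac12\|\cdot\|^2+K\,d_Y$, so that
  \[
   f^*(x^*)=\min\{\tfrac12\|x^*-\eta\|^2\;|\;\eta\in Y^\perp,\
   \|\eta\|\leq K\}.
  \]
  The function $g(x,x^*):=f(x)+f^*(x^*)$ is convex, Lipschitz on
  bounded sets and grows quadratically. As $f$ is even, the
  Fenchel-Young inequality gives $g\geq-\pi$ and
  $g^*(x^*,x^{**})\geq-\inner{x^*}{x^{**}}$. By Fenchel duality and
  item 3 of Theorem~\ref{th:D},
  \[
   \inf\,(\varphi_T+g)=\max_{w\in X^*\times X^{**}}
   -\varphi_T^*(w)-g^*(-w)\leq0 .
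  \]
  So the nonnegative functions $\varphi_T-\pi$ and $g+\pi$ tend to $0$
  along a common sequence $(z_n)$. This sequence is bounded, because
  $\varphi_T$ has a continuous affine minorant. Theorem~\ref{th:D}
  gives $\bar z_n\in T$ with $\|\bar z_n-z_n\|\to0$, whence
  $(g+\pi)(\bar z_n)\to0$. Finally, if $\eta$ attains the minimum which
  defines $f^*(x^*)$, then
  \[
   (g+\pi)(x,x^*)=r(x,x^*-\eta)+K\,d_Y(x)+\inner{x}{\eta},
  \]
  and $|\inner{x}{\eta}|\leq K\,d_Y(x)$.
\end{proof}

The case $K=0$ and item 4 of Theorem~\ref{th:D} give the following
known criterion, Simons's \emph{quasidensity}~\cite{Sim16}. For $T$
maximal monotone,
\begin{equation}\label{eq:qd}
 T\mbox{ is of type (D)}\iff
 \inf_{z\in T}r(z-z_0)=0,\quad\forall z_0\in X\times X^*.
\end{equation}

We now describe what will replace \eqref{eq:cq}. Let $Y$ be a closed
subspace and $E:Y^*\to X^*$ an \emph{extension operator}, that is, a
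linear isometry with $(Ey^*)|_Y=y^*$. We say that $(Y,E)$
\emph{reflects} a set $G\subset X\times X^*$ if for every
$(x,x^*)\in G$ there is a net $(y_\alpha,x_\alpha^*)$ in $G$, with
$y_\alpha\in Y$, such that
\begin{equation}\label{eq:r1}
 \limsup_\alpha\|x_\alpha^*\|\leq\|x^*\|
\end{equation}
and, for all $(y,y^*)\in Y\times Y^*$,
\begin{equation}\label{eq:r2}
 \inner{y_\alpha}{y^*}\to\inner{x}{Ey^*},\qquad
 \inner{y}{x_\alpha^*}\to\inner{y}{x^*},\qquad
 \inner{y_\alpha}{x_\alpha^*}\to\inner{x}{x^*}.
\end{equation}
It \emph{reflects a function} $h$ if it reflects $\{h\leq s\}$ for each
rational $s$.

\begin{proposition}\label{pr:rich}
  Let $\G$ be a countable family of subsets of $X\times X^*$. There is
  a rich family each of whose members $Y$ has an extension operator $E$
  such that $(Y,E)$ reflects every $G\in\G$.
\end{proposition}

That every separable subspace lies in a separable one with an extension
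operator is due to Heinrich and Mankiewicz~\cite{HM}. Sims and
Yost~\cite{SY} proved it by a compactness argument of
Lindenstrauss~\cite{Lin}. In Appendix~\ref{ap:a} we carry the sets $G$
through that argument.

Restriction to a reflecting subspace commutes with conjugation:

\begin{proposition}\label{pr:conj}
  Let $h:X\times X^*\to\R\cup\{\infty\}$. Suppose that $(Y,E)$ reflects
  $h$, or that $h=\pi+\delta_T$ and $(Y,E)$ reflects $T$. Then
  \[
   \J(h_Y)(y,y^*)=(\J h)_Y(y,y^*)=\J h(y,Ey^*),\qquad
   \forall (y,y^*)\in Y\times Y^*.
  \]
\end{proposition}
\begin{proof}
  By the definitions,
  \[
   \J(h_Y)(y,y^*)=\sup_{(v,v^*)\in Y\times X^*}
   \inner{v}{y^*}+\inner{y}{v^*}-h(v,v^*).
  \]
  This is at most $\J h(y,x^*)$ for every extension $x^*$ of $y^*$.
  Hence
  \[
   \J(h_Y)(y,y^*)\leq(\J h)_Y(y,y^*)\leq\J h(y,Ey^*).
  \]
  Now take $(x,x^*)\in\D(h)$ and a rational $s>h(x,x^*)$. Under either
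  hypothesis there is a net in $Y\times X^*$ satisfying \eqref{eq:r2}
  on which $h\leq s$ eventually. Inserting it in the supremum gives
  \[
   \J(h_Y)(y,y^*)\geq\inner{x}{Ey^*}+\inner{y}{x^*}-s .
  \]
  The supremum of the right hand side over $(x,x^*)$ and $s$ is
  $\J h(y,Ey^*)$.
\end{proof}

\section{Main results}

Our first theorem is a chain rule with no condition on the domain. The
subspace need not be separable.

\begin{theorem}\label{th:1}
  Let $T:X\tos X^*$ be maximal monotone and let $(Y,E)$ reflect $T$.
  \begin{enumerate}
  \item $T_Y$ is maximal monotone, $\varphi_{T_Y}=(\varphi_T)_Y$ and
    \begin{equation}\label{eq:lift}
     T_Y=\{(y,y^*)\in Y\times Y^*\;|\;(y,Ey^*)\in T\}.
    \end{equation}
  \item If $T$ is of type (D), then so is $T_Y$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Clearly $T_Y$ is monotone and $(\pi+\delta_T)_Y=\pi+\delta_{T_Y}$. By
  Proposition~\ref{pr:conj},
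  \[
   \varphi_{T_Y}(y,y^*)=(\varphi_T)_Y(y,y^*)=\varphi_T(y,Ey^*).
  \]
  So, if $(y,y^*)$ is monotonically related to $T_Y$, then $(y,Ey^*)$
  is monotonically related to $T$. It follows that $(y,Ey^*)\in T$, and
  this in turn gives $(y,y^*)\in T_Y$. Item 1 is proved.

  Assume now that $T$ is of type (D). We will verify \eqref{eq:qd} for
  $T_Y$, starting from the following claim.

  \medskip\noindent
  \emph{Claim. For every $R>0$ there is $C>0$ with this property. If
  $z_0=(y_0,y_0^*)\in Y\times Y^*$, $\|y_0\|\leq R$,
  $\|y_0^*\|\leq R$ and $0<\eps\leq1$, then there are $(x,x^*)\in T$
  and $y\in Y$ such that}
  \begin{equation}\label{eq:claim}
   \|y\|\leq C,\quad \|x^*\|\leq C,\quad \|x-y\|\leq\eps,\quad
   r\big((y,x^*|_Y)-z_0\big)\leq\eps .
  \end{equation}

  What matters is that $C$ does not depend on $\eps$. We will show that
  one fixed penalty $K$ forces $x$ arbitrarily close to $Y$.

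  Put $x_0^*:=Ey_0^*$ and let $0<\sigma\leq1$. Call $(p,p^*,\eta)$ a
  \emph{$K$-solution} if it is as in Proposition~\ref{pr:pen}, with
  $x_0=y_0$. Then
  \begin{equation}\label{eq:sol}
   \inner{p}{p^*+\eta}\leq
   \sigma-\tfrac12\|p\|^2-\tfrac12\|p^*\|^2-K\,d_Y(p).
  \end{equation}
  As $T_Y\neq\emptyset$, we may fix once and for all $(a,a^*)\in T$
  with $a\in Y$. Let $b:=a-y_0\in Y$ and $b^*:=a^*-x_0^*$. Since
  $\inner{b}{\eta}=0$, monotonicity and \eqref{eq:sol} give
  \begin{align*}
   0&\leq\inner{p-b}{p^*+\eta-b^*}\\
    &\leq 1-\tfrac12\|p\|^2-\tfrac12\|p^*\|^2
     +\|b\|\|p^*\|+\|p\|\|b^*\|+\|b\|\|b^*\|.
  \end{align*}
  Hence there is $M$, which depends on $R$ but not on $z_0$, $K$ or
  $\sigma$, such that every $K$-solution satisfies
  \[
   \|p\|\leq M,\qquad\|p^*\|\leq M.
  \]

  Set $K:=2(M+R)+1$. Take a $K$-solution $(p,p^*,\eta)$ and a
  $0$-solution $(q,q^*,0)$. The point $(u,u^*):=(y_0+q,x_0^*+q^*)$
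  belongs to $T$, and $\|u^*\|\leq M+R$. Let $(y_\alpha,u_\alpha^*)$ be
  a net in $T\cap(Y\times X^*)$ satisfying \eqref{eq:r1} and
  \eqref{eq:r2} for this point, and put
  \[
   q_\alpha:=y_\alpha-y_0\in Y,\qquad q_\alpha^*:=u_\alpha^*-x_0^*.
  \]
  By monotonicity of $T$,
  \begin{equation}\label{eq:four}
   0\leq\inner{p}{p^*+\eta}+\inner{q_\alpha}{q_\alpha^*}
   -\inner{q_\alpha}{p^*+\eta}-\inner{p}{q_\alpha^*}.
  \end{equation}
  We estimate the last three terms. As $x_0^*=Ey_0^*$, the three limits
  in \eqref{eq:r2} give
  \begin{equation}\label{eq:e1}
   \lim_\alpha\inner{q_\alpha}{q_\alpha^*}=\inner{q}{q^*}
   \leq\sigma-\tfrac12\|q\|^2-\tfrac12\|q^*\|^2 .
  \end{equation}
  As $\eta$ vanishes on $Y$,
  \begin{equation}\label{eq:e2}
   \lim_\alpha\inner{q_\alpha}{p^*+\eta}=\inner{q}{E(p^*|_Y)}
   \geq-\|q\|\|p^*\|.
  \end{equation}
  The net $q_\alpha^*-q^*=u_\alpha^*-u^*$ tends to $0$ pointwise on
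  $Y$, and by \eqref{eq:r1} the upper limit of its norms is at most
  $2\|u^*\|\leq K-1$. Therefore
  \begin{equation}\label{eq:e3}
   \liminf_\alpha\inner{p}{q_\alpha^*}\geq-\|p\|\|q^*\|-(K-1)\,d_Y(p).
  \end{equation}
  Substituting \eqref{eq:sol} and \eqref{eq:e1}--\eqref{eq:e3} in
  \eqref{eq:four}, we arrive at
  \[
   0\leq2\sigma-d_Y(p)-\tfrac12(\|p\|-\|q^*\|)^2
   -\tfrac12(\|q\|-\|p^*\|)^2 .
  \]
  In particular, $d_Y(p)\leq2\sigma$.

  Let $(x,x^*):=(y_0+p,x_0^*+p^*+\eta)\in T$ and choose $y\in Y$ with
  $\|x-y\|\leq3\sigma$. We have $x^*|_Y-y_0^*=p^*|_Y$, and
  $r(p,p^*)\leq\sigma$ by \eqref{eq:pen}. Thus
  \[
   r\big((y,x^*|_Y)-z_0\big)\leq r(y-y_0,p^*)
   \leq\sigma+6M\sigma+\tfrac92\sigma^2\leq6(M+1)\sigma .
  \]
  The claim follows, with $\sigma:=\eps/(6M+6)$ and $C:=R+M+K$.

  \medskip
  It remains to pass from points near $Y$ to points of $T_Y$. We do so
  by successive approximation, as in the proof
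  of~\cite[Theorem 3.4]{MASbr}. Fix $z_0\in Y\times Y^*$. Let $C_0$ be
  the constant of the claim for $R=\|z_0\|+1$, and let $C\geq C_0$ be a
  constant valid for $R=C_0+1$. Given $0<\theta\leq1$, put
  \[
   \eps_n:=\frac{\theta^2\,4^{-n}}{8C+2},\qquad n\geq1 .
  \]
  For $n=1,2,\dots$ apply the claim at $z_{n-1}$ with $\eps=\eps_n$.
  Call the resulting points $(x_n,x_n^*)\in T$ and $y_n\in Y$, and set
  $z_n:=(y_n,x_n^*|_Y)$.

  We check inductively that the constant $C$ serves at every step. Both
  components of $z_1$ have norm at most $C_0$. If $n\geq1$ and
  $\|x_n^*\|,\|x_{n+1}^*\|\leq C$, then
  \[
   0\leq\inner{x_{n+1}-x_n}{x_{n+1}^*-x_n^*}
   \leq\pi(z_{n+1}-z_n)+4C\eps_n ,
  \]
  and so
  \[
   \tfrac12\|z_{n+1}-z_n\|^2=(r-\pi)(z_{n+1}-z_n)\leq(4C+1)\eps_n .
  \]
  This means that $\|z_{n+1}-z_n\|\leq\theta\,2^{-n}$. Hence each new
  center is within $\theta\leq1$ of $z_1$, and the claim applies to it
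  with $R=C_0+1$.

  The sequence $(z_n)$ converges in norm to some
  $z=(y,y^*)\in Y\times Y^*$, and $x_n\to y$ in norm. The bounded
  sequence $(x_n^*)$ has a weak-star cluster point $x^*$, and
  $x^*|_Y=y^*$. Passing to the limit along a subnet, we see that
  $(y,x^*)$ is monotonically related to $T$. So $(y,x^*)\in T$ and
  $z\in T_Y$. Moreover,
  \[
   \|z-z_1\|\leq\theta,\qquad r(z_1-z_0)\leq\theta,\qquad
   \|z_1\|\leq2C_0 .
  \]
  As $r$ is uniformly continuous on bounded sets and $\theta$ is
  arbitrary, $\inf_{z\in T_Y}r(z-z_0)=0$. By item 1 and \eqref{eq:qd},
  $T_Y$ is of type (D).
\end{proof}

Next we add the converse implications. The hypothesis below holds for
every maximal monotone operator, since its values are weak-star closed.

\begin{theorem}\label{th:2}
  Let $T:X\tos X^*$ be monotone, and suppose that each $T(x)$ is a
  countable union of weak-star closed sets. There is a rich family such
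  that, for each of its members $Y$,
  \begin{enumerate}
  \item $T$ is maximal monotone if and only if $T_Y$ is;
  \item $T$ is maximal monotone of type (D) if and only if $T_Y$ is.
  \end{enumerate}
\end{theorem}
\begin{proof}
  There are three cases. If $T$ is maximal monotone of type (D), use
  Proposition~\ref{pr:rich} with $\G=\{T\}$, and Theorem~\ref{th:1}.

  Suppose that $T$ is maximal monotone but not of type (D). By
  \eqref{eq:qd} there are $(x_0,x_0^*)$ and $\gamma>0$ with
  $r(x-x_0,x^*-x_0^*)\geq\gamma$ for all $(x,x^*)\in T$. Apply
  Proposition~\ref{pr:rich} to the sets
  \[
   T,\qquad\{(x_0,x_0^*)\},\qquad X\times\{x_0^*\}.
  \]
  Reflection of the first makes $T_Y$ maximal monotone. Reflection of
  the second gives $x_0\in Y$. For the third, the first and last limits
  in \eqref{eq:r2} give $E(x_0^*|_Y)=x_0^*$. As $E$ is a linear
  isometry, \eqref{eq:lift} yields
  \[
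   r(y-x_0,y^*-x_0^*|_Y)=r(y-x_0,Ey^*-x_0^*)\geq\gamma,\qquad
   \forall(y,y^*)\in T_Y .
  \]
  So $T_Y$ is not of type (D).

  Finally, suppose that some $(x_0,x_0^*)\notin T$ is monotonically
  related to $T$. Write $T(x_0)=\bigcup_nF_n$ with $F_n$ weak-star
  closed. For each $n$ there is a finite set $V_n\subset X$ on which no
  element of $F_n$ agrees with $x_0^*$. The closed separable subspaces
  $Y$ containing $x_0$ and all the $V_n$ form a rich family. For each
  of them, $(x_0,x_0^*|_Y)$ is monotonically related to $T_Y$ and does
  not belong to it.
\end{proof}

Some hypothesis on the values is needed. On $\ell^1(\Gamma)$, with
$\Gamma$ uncountable, let $T$ consist of the pairs $(0,x^*)$ with $x^*$
countably supported. It is not maximal, although
$T_Y=\{0\}\times Y^*$ for every separable $Y$.

The first corollary says that any failure of the sum rule, or of
Theorem~\ref{th:mas} without its domain condition, is already present
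on a separable subspace.

\begin{corollary}\label{cr:1}
  Each of the following holds for all $Y$ in some rich family, which
  depends on the data.
  \begin{enumerate}
  \item If $A$ and $B$ are maximal monotone, then so are $A_Y$ and
    $B_Y$, and $A+B$ is maximal monotone if and only if $A_Y+B_Y$ is.
  \item If $h$ is proper and convex, with $h\geq\pi$ and $\J h\geq\pi$,
    then $h_Y$ has the same properties, and $\{\J h=\pi\}$ is maximal
    monotone if and only if $\{\J(h_Y)=\pi\}$ is.
  \end{enumerate}
\end{corollary}
\begin{proof}
  We have $(A+B)_Y=A_Y+B_Y$, and the values of $A$, $B$ and $A+B$ are
  countable unions of weak-star compact sets. Apply Theorem~\ref{th:2}
  to the three operators and intersect the families.

  In item 2, $T:=\{\J h=\pi\}$ is monotone, because $\J h$ is convex
  and majorizes $\pi$. Its values are weak-star closed. If $(Y,E)$
  reflects $h$, then $h_Y$ is proper, convex and majorizes $\pi$.
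  Proposition~\ref{pr:conj} then gives $\J(h_Y)\geq\pi$ and
  $\{\J(h_Y)=\pi\}=T_Y$. Now use Proposition~\ref{pr:rich} and
  Theorem~\ref{th:2}.
\end{proof}

Mart\'inez-Legaz and Svaiter~\cite{MLS} studied the minimal elements of
the family of proper convex functions which majorize $\pi$. These pass
to reflecting subspaces too, whether or not they are Fitzpatrick
functions.

\begin{proposition}\label{pr:min}
  If $g$ is such a minimal element and $(Y,E)$ reflects $g$, then $g_Y$
  is a minimal element of the corresponding family on $Y\times Y^*$.
\end{proposition}
\begin{proof}
  The function $g_Y$ is proper, convex and majorizes $\pi$. Let $k$ be
  convex with $\pi\leq k\leq g_Y$. Define a convex function $\hat k$ by
  $\hat k(y,Ey^*):=k(y,y^*)$, and $\hat k:=\infty$ off
  $Y\times E(Y^*)$. Take $(x,x^*)\in\D(g)$, a rational $s>g(x,x^*)$ and
  a net in $\{g\leq s\}\cap(Y\times X^*)$ satisfying \eqref{eq:r2}. For
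  $(y,y^*)\in\D(k)$ and $0\leq t\leq1$, convexity of $k$ gives
  \[
   \pi\big(t(y_\alpha,x_\alpha^*|_Y)+(1-t)(y,y^*)\big)
   \leq ts+(1-t)k(y,y^*).
  \]
  By \eqref{eq:r2}, the left hand side tends to
  $\pi(t(x,x^*)+(1-t)(y,Ey^*))$. So the convex hull of
  $\min\{g,\hat k\}$ majorizes $\pi$. Minimality gives $g\leq\hat k$,
  and therefore $g_Y\leq k$.
\end{proof}

For operators of type (D), Theorem~\ref{th:1} also controls the range
and the extension to the bidual. We regard $Y^{**}$ as a subspace of
$X^{**}$.

\begin{corollary}\label{cr:2}
  Let $T$ be maximal monotone of type (D) and let $(Y,E)$ reflect $T$.
  \begin{enumerate}
  \item $\Ran(T_Y)$ is norm dense in $\{x^*|_Y\;|\;x^*\in\Ran(T)\}$.
  \item A pair $(y^{**},y^*)\in Y^{**}\times Y^*$ is monotonically
    related to $T_Y$ if and only if $(y^{**},Ey^*)$ is monotonically
    related to $T$.
  \end{enumerate}
\end{corollary}
\begin{proof}
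  Let $(x,x^*)\in T$, $y^*:=x^*|_Y$ and $c:=|\inner{x}{Ey^*-x^*}|$. By
  \eqref{eq:lift} and monotonicity, every $(v,v^*)\in T_Y$ satisfies
  \[
   \inner{v}{v^*-y^*}\geq\inner{x}{Ev^*-x^*}\geq-c-\|x\|\|v^*-y^*\|.
  \]
  For $\lambda>0$, the operator
  $\{(\lambda v,v^*)\;|\;(v,v^*)\in T_Y\}$ is maximal monotone of type
  (D), because $T_Y$ is. So \eqref{eq:qd} gives $(v,v^*)\in T_Y$ with
  $r(\lambda v,v^*-y^*)\leq\lambda$. Then
  \[
   \tfrac12\|v^*-y^*\|^2\leq\lambda\,(1+c+\|x\|\|v^*-y^*\|),
  \]
  and item 1 follows by letting $\lambda\to0$.

  If $(y^{**},y^*)$ is monotonically related to $T_Y$, it is the
  weak-star$\,\times\,$norm limit of a bounded net
  $(v_\beta,v_\beta^*)$ in $T_Y$. The net $(v_\beta,Ev_\beta^*)$ lies
  in $T$ and converges in the same way to $(y^{**},Ey^*)$, which is
  therefore monotonically related to $T$. The converse is immediate.
\end{proof}

\begin{corollary}\label{cr:3}
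  Let $S:X^*\to X$ be monotone and norm continuous. For all $Y$ in some
  rich family there is an extension operator $E$ with
  $S(E(Y^*))\subset Y$.
\end{corollary}
\begin{proof}
  Let $T:=\{(Sx^*,x^*)\;|\;x^*\in X^*\}$. If $(x,x^*)$ is monotonically
  related to $T$, testing at $x^*+tw^*$ and letting $t\downarrow0$
  gives $x=Sx^*$. So $T$ is maximal monotone. Item 2 of
  Theorem~\ref{th:D} holds with $u^*=x^*$, so $T$ is of type (D). Let
  $(Y,E)$ reflect $T$. By \eqref{eq:lift}, $S\circ E$ maps $\Ran(T_Y)$
  into $Y$, and by Corollary~\ref{cr:2} this set is dense in $Y^*$.
\end{proof}

We close with two examples, which show that statements about the norm
of $Y^*$ do not reduce for formal reasons. Let $X$ be the space of
right-continuous functions on $[0,1]$ with left limits, under the
supremum norm. Let $e_t\in X^*$ be evaluation at $t$, and let $\chi_t$
be the characteristic function of $[t,1]$. The $\chi_t$ span a dense
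subspace. Each function in $X$ has only countably many jumps. Hence,
for each separable $Y\subset X$, there is $t\in(0,1)$ at which all the
elements of $Y$ are continuous.

First, Corollary~\ref{cr:3} fails without monotonicity, even for
bounded linear maps. Let $Sx^*$ be the distribution function of the
measure $x^*|_{C[0,1]}$. If $Y\supset C[0,1]$ is separable and $t$ is
as above, then $S$ sends every extension of $e_t|_Y$ to
$\chi_t\notin Y$.

Second, item 1 of Corollary~\ref{cr:2} fails without type (D), and
$\Sf_T$ behaves differently from $\varphi_T$. The operator below is the
regulator in Skorokhod's reflection problem, and its monotonicity is a
classical estimate; see Tanaka~\cite{Tan}.

\begin{proposition}\label{pr:ex}
  On this space $X$ there is an everywhere defined maximal monotone
  operator $T$ such that, for every closed separable $Y\supset C[0,1]$,
  the set $\Ran(T_Y)$ is not dense in $\{x^*|_Y\;|\;x^*\in\Ran(T)\}$
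  and $\Sf_{T_Y}\neq(\Sf_T)_Y$.
\end{proposition}
\begin{proof}
  For $u\in X$ let $\bar u(t):=\sup_{s\leq t}\max\{u(s),0\}$. Let
  $\mu_u$ be the measure with $\mu_u([0,t])=\bar u(t)$, and define
  $\inner{v}{Tu}:=\int v\,d\mu_u$.

  The measure $\mu_u$ is the image of Lebesgue measure on
  $(0,\bar u(1))$ under $\tau(a):=\inf\{t\;|\;u(t)>a\}$. As
  $u(\tau(a))\geq a$ and $u\leq a$ before $\tau(a)$, we have $u=\bar u$
  almost everywhere for $\mu_u$. Also $v\leq\bar v$ everywhere. So,
  with $\nu:=\mu_u-\mu_v$,
  \[
   \inner{u-v}{Tu-Tv}\geq\int(\bar u-\bar v)\,d\nu
   =\tfrac12\,\nu([0,1])^2+\tfrac12\sum_t\nu(\{t\})^2\geq0 .
  \]
  Since $\|\bar u-\bar v\|\leq\|u-v\|$, each function
  $u\mapsto\inner{\chi_t}{Tu}$ is continuous. As $\|Tu\|\leq\|u\|$, the
  monotone map $T$ is norm to weak-star continuous, and hence maximal
  monotone.

  Choose $t\in(0,1)$ at which all $u\in Y$ are continuous. Then
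  $\mu_u(\{t\})=0$ for $u\in Y$. Testing on $C[0,1]$, we see that
  $e_t|_Y$ is at distance at least $1$ from the linear span of
  $\Ran(T_Y)$. But $T\chi_t=e_t$, which proves the first assertion.
  Moreover $T(-\chi_t)=0$, so that
  \[
   (\Sf_T)_Y(0,\tfrac12e_t|_Y)\leq\Sf_T(0,\tfrac12e_t)\leq\tfrac12,
   \qquad \Sf_{T_Y}(0,\tfrac12e_t|_Y)=\infty . \qedhere
  \]
\end{proof}

\appendix

\section{Proof of Proposition~\ref{pr:rich}}\label{ap:a}

\begin{proof}[Proof of Proposition~\ref{pr:rich}]
We may assume that $X\times X^*\in\G$. Let $\mathcal R$ be the family
of closed separable subspaces $Y$ with the following property. Given
$G_1,\dots,G_n\in\G$, points $(x_i,x_i^*)\in G_i$, vectors
$v_1,\dots,v_m\in Y$ and $\eps>0$, there are $(y_i,u_i^*)\in G_i$, with
$y_i\in Y$, such that
\begin{equation}\label{eq:a1}
 \Big\|\sum_ia_iy_i+\sum_kb_kv_k\Big\|\leq
 \Big\|\sum_ia_ix_i+\sum_kb_kv_k\Big\|+\eps,\qquad
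 \forall(a,b)\in[-1,1]^{n+m},
\end{equation}
and, for all $i$ and $k$,
\begin{equation}\label{eq:a2}
 \|u_i^*\|\leq\|x_i^*\|+\eps,\quad
 |\inner{v_k}{u_i^*-x_i^*}|\leq\eps,\quad
 |\inner{y_i}{u_i^*}-\inner{x_i}{x_i^*}|\leq\eps .
\end{equation}

Moving each $v_k$ by at most $\gamma$ changes each side of
\eqref{eq:a1} by at most $m\gamma$, and changes
$\inner{v_k}{u_i^*-x_i^*}$ by at most $\gamma(2\|x_i^*\|+\eps)$. So it
is enough to verify the property for $v_k$ in a dense subset of $Y$. In
particular, $\mathcal R$ contains the closure of the union of any
increasing sequence of its members.

Next, fix $G_1,\dots,G_n\in\G$ and $v_1,\dots,v_m\in X$. To each
$((x_i,x_i^*))_i\in G_1\times\dots\times G_n$ associate the function
$(a,b)\mapsto\|\sum a_ix_i+\sum b_kv_k\|$ and the numbers $\|x_i^*\|$,
$\inner{v_k}{x_i^*}$, $\inner{x_i}{x_i^*}$. This defines a map into the
separable normed space
\[
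 C([-1,1]^{n+m})\times\R^{n(m+2)}.
\]
Choose a countable subset of $G_1\times\dots\times G_n$ whose image is
dense in the whole image. Call the vectors $x_i$ which occur in it the
\emph{witnesses} for $(G_i)$ and $(v_k)$.

Given a countable $D_0\subset X$, let $D_{l+1}$ be the rational linear
span of $D_l$ and of the witnesses for all finite sequences from $\G$
and from $D_l$. Each $D_l$ is countable. The closure $Y$ of
$\bigcup_lD_l$ has the required property for $v_k\in\bigcup_lD_l$, so
$Y\in\mathcal R$. Thus $\mathcal R$ is rich.

Now fix $Y\in\mathcal R$. Let $\mathcal I$ be the set of all triples
$i=(G_i,x_i,x_i^*)$ with $G_i\in\G$ and $(x_i,x_i^*)\in G_i$. Consider
the indices $\alpha=(I,V,\eps)$, where $I\subset\mathcal I$ and
$V\subset Y$ are finite and $0<\eps\leq1$. Direct them by increasing
$I$ and $V$ and decreasing $\eps$. For each $\alpha$ choose points
$(y_{i,\alpha},u_{i,\alpha}^*)\in G_i\cap(Y\times X^*)$, $i\in I$,
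which satisfy \eqref{eq:a1} and \eqref{eq:a2} for the vectors of $V$.
Put $y_{i,\alpha}:=0$ for $i\notin I$.

We have $\|y_{i,\alpha}\|\leq\|x_i\|+1$. By Tychonoff's theorem there
is a subnet along which, for every $i\in\mathcal I$, $y_{i,\alpha}$
converges weak-star to some $p_i\in Y^{**}$. From \eqref{eq:a1},
homogeneity and weak-star lower semicontinuity of the norm,
\[
 \Big\|\sum_ia_ip_i+v\Big\|\leq\Big\|\sum_ia_ix_i+v\Big\|
\]
for every finitely supported real family $(a_i)$ and every $v\in Y$.
Each vector of $X$ is some $x_i$. Therefore $Px_i:=p_i$ defines a
linear map $P:X\to Y^{**}$, with $\|P\|\leq1$ and $Py=y$ for $y\in Y$.
Consequently,
\[
 \inner{x}{Ey^*}:=\inner{y^*}{Px}
\]
defines an extension operator.

For a given $i$, we have $i\in I$ eventually along the subnet. From
then on $(y_{i,\alpha},u_{i,\alpha}^*)$ lies in $G_i$. The first limit
in \eqref{eq:r2} holds by the definition of $E$. The other two, and
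\eqref{eq:r1}, follow from \eqref{eq:a2}.
\end{proof}

\end{document}
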